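\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\RAG}{{\rm RAG}^\ast_1}
\newcommand{\GBM}{{\rm GBM}_1}

\title{Arithmetic Obstructions to Community Recovery\\ in the Geometric Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
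In the geometric block model on the circle, $n$ random points are split into two equal communities. Two points are adjacent if they lie within distance $r_s$ (same community) or $r_d<r_s$ (different communities). For radii of order $\frac{\log n}{n}$, Galhotra, Mazumdar, Pal and Saha found two obstructions to exact recovery, and proved that there are no others when the locations are known. We show that for larger radii there are infinitely many others, indexed by rational numbers.

Let the mean radius $r=(r_s+r_d)/2\in(0,1/2)$ be fixed and let $r_s-r_d=\frac{c\log n}{n}$. The critical value of $c$ for recovering almost all labels is twice Thomae's function: it is $2/q$ if $r=p/q$ in lowest terms, and $0$ if $r$ is irrational. Below this value nothing beats random guessing, even with the locations. Above it a polynomial time algorithm succeeds from the graph alone. For almost every $r$, recovery of almost all labels requires only $n(r_s-r_d)\to\infty$. For exact recovery the critical value is $1/2$, except at $r=1/3$, where it is $2/3$.

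These results follow from a Diophantine criterion, sharp in the leading constant, for a one-dimensional random annulus graph with arbitrary radii and diverging degree to have a giant component. The criterion gives the thresholds for almost exact and exact recovery at all radii when the locations are known. It gives the same thresholds without the locations when $\min\{r,\frac12-r\}$ is at least a large constant times $\frac{\log n}{n}$.
\end{abstract}

\section{Introduction}

A random graph model with planted communities lets us ask how different the communities must be before they can be told apart. For the stochastic block model with two equal communities and edge probabilities $\frac{a\log n}{n}>\frac{b\log n}{n}$, the boundary for exact recovery is the curve $\sqrt a-\sqrt b=\sqrt2$ \citep{abh,mns}. As one would expect, the required gap varies continuously with the density of the graph.

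The \emph{geometric block model} (GBM) of \citet{gmps18,gmps23} replaces independent edges by proximity in a latent space. In one dimension the vertices are uniform random points on a circle of circumference $1$. Vertices of the same community are adjacent up to distance $r_s$, and vertices of different communities up to distance $r_d<r_s$. The labels affect only the pairs whose distance is between $r_d$ and $r_s$, and these pairs form a \emph{random annulus graph} (RAG).

For $r_s=\frac{a\log n}{n}$ and $r_d=\frac{b\log n}{n}$ with constant $a$ and $b$, \citet{gmps23} proved that the RAG is connected with high probability if $a>1$ and $a-b>1/2$. If $a<1$, empty arcs cut it into pieces. If $a-b<1/2$, it has isolated vertices. Hence these two conditions decide exact recovery when the locations are known. When the locations are hidden, their triangle counting algorithm succeeds under a stronger condition on $a$ and $b$.

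The two conditions make sense for any radii, and the first holds automatically once $r_s\gg\frac{\log n}{n}$. One might therefore expect that in a denser graph only the gap $r_s-r_d$ matters. We show that this is false, and we determine what is true instead. The condition $a>1$ is the case $p/q=0/1$ of a family of conditions indexed by all fractions $p/q$. As a result, the recovery threshold of the dense model is discontinuous at every rational edge density.

\subsection{An example}
Let $r_s$ and $r_d$ be $\frac13\pm\frac{0.3\log n}{n}$. Both conditions of \citet{gmps23} hold, and with high probability the RAG has no isolated vertex. Now multiply every location by $3$ modulo $1$. The points remain independent and uniform, and the endpoints of every RAG edge are now within $\frac{0.9\log n}{n}$ of each other. There are many empty arcs longer than this, so all components of the RAG have size $o(n)$. The labels in any component can be reversed without changing the observed graph, and no algorithm does better than a random guess.

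Next, increase both radii by $\frac{0.04\log n}{n}$. The gap is unchanged and the edge density changes by $o(1)$. Yet by Theorem~\ref{thm:upper} below, all labels can now be recovered from the graph alone.

The obstruction is short to describe. Most of our work goes into showing that it is sharp, uniformly in the radii, and that an algorithm can reach it without seeing the locations.

\section{Description of Our Results}

We identify the circle with $\R/\Z$ and write $\|x\|$ for the distance from $x$ to the nearest integer. The $n$ vertices $v\in V$ have independent uniform locations $X_v$, and $d(u,v)=\|X_u-X_v\|$. The radii $0\le r_d<r_s\le1/2$ may depend on $n$ in any way, and $n$ may tend to infinity along a subsequence. We put
\[
r=\frac{r_s+r_d}{2},\qquad \delta=r_s-r_d,\qquad \rho=\min\Big\{r,\frac12-r\Big\}.
\]
Logarithms are natural, ``with high probability'' means with probability $1-o(1)$, and $\epsilon\in(0,1)$ is an arbitrary constant.

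\subsection{Random annulus graphs}

\begin{definition}[Random annulus graph and its width]
The graph $\RAG(n,[r_d,r_s])$ has an edge between $u\neq v$ when $r_d\le d(u,v)\le r_s$. Its \emph{width} is
\begin{equation}\label{eq:W}
W=\min_{q\ge1}\Big(\|qr\|+\frac{q\delta}{2}\Big)=\min_{q\ge 1,\ p}\ \max\{|qr_s-p|,\,|qr_d-p|\},
\end{equation}
where $p$ and $q$ are integers.
\end{definition}

\begin{theorem}[Giant component and connectivity for all radii]\label{thm:rag}
The following hold for $\RAG(n,[r_d,r_s])$ with high probability.
\begin{enumerate}
\item[(i)] If $nW\le(1-\epsilon)\log n$, every component has at most $n^{1-\epsilon/2}$ vertices.
\item[(ii)] If $nW\ge(1+\epsilon)\log n$ and $n\delta\to\infty$, some component has $n-o(n)$ vertices.
\item[(iii)] The graph is connected if $n\min\{W,2\delta\}\ge(1+\epsilon)\log n$, and disconnected if $n\min\{W,2\delta\}\le(1-\epsilon)\log n$.
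\end{enumerate}
\end{theorem}

In \eqref{eq:W}, the term $q=1$ equals $r_s$. The terms $q\ge4$ are at least $2\delta$, and so is the term $q=2$, because $\|2r\|\ge\delta$. The term $q=3$ is the smaller of $3r_s$ and $|3r-1|+3\delta/2$. Therefore
\[
\min\{W,2\delta\}=\min\Big\{r_s,\ 2\delta,\ |3r-1|+\frac{3\delta}{2}\Big\}.
\]
The first two entries give the conditions of \citet{gmps23}. So their connectivity criterion extends to all radii except those in a window of length $O(\frac{\log n}{n})$ around $1/3$, where it can fail.

\begin{remark}
For the giant component, every denominator can matter. Suppose that $n\delta\to\infty$. If $r_s=O(1/\log n)$, the terms of \eqref{eq:W} with $qr\le1/2$ equal $qr_s$ and the others are $\omega(\frac{\log n}{n})$, so the threshold is simply $nr_s=\log n$. This range cannot be enlarged. For any integers $3\le q=o(\log n)$, the choice $r=1/q$ and $n\delta=\frac{\log n}{q}$ gives $nW\le\frac12\log n$, and there is no giant component.
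\end{remark}

\subsection{Geometric Block Model}

\begin{definition}[Geometric block model on the circle]
Let $n$ be even and let $\sigma\in\{\pm1\}^V$ be uniform subject to $\sum_v\sigma_v=0$, independently of the locations. In $G\sim\GBM(r_s,r_d)$, the vertices $u\ne v$ are adjacent if and only if
\begin{equation}\label{eq:gbm}
d(u,v)\le r+\sigma_u\sigma_v\,\delta/2 .
\end{equation}
\end{definition}

An estimate $\hat\sigma\in\{\pm1\}^V$ makes $\frac12(n-|\sum_v\sigma_v\hat\sigma_v|)$ \emph{errors}. It achieves \emph{exact recovery} if with high probability it makes none, and \emph{almost exact recovery} if with high probability it makes $o(n)$. A random guess makes $n/2-o(n)$ errors.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider any algorithm that is given $G\sim\GBM(r_s,r_d)$, the radii and all the locations.
\begin{enumerate}
\item[(i)] If $nW\le(1-\epsilon)\log n$, it makes $n/2-o(n)$ errors with high probability.
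\item[(ii)] If $2n\delta\le(1-\epsilon)\log n$, it makes at least $\frac15ne^{-2n\delta}$ errors with high probability.
\end{enumerate}
\end{theorem}

Part (i) is the new obstruction. Part (ii) is a quantitative form of the isolated vertex argument of \citet{gmps23}, and it shows that almost exact recovery needs $n\delta\to\infty$. The next theorem says that there is no further obstruction.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Suppose that $nW\ge(1+\epsilon)\log n$ and $n\delta\to\infty$. Given $G$, the radii and the locations, almost exact recovery is possible in polynomial time. If in addition $2n\delta\ge(1+\epsilon)\log n$, so is exact recovery. If $\rho\ge10^4\,\frac{\log n}{n}$, then Algorithm~\ref{alg:main} achieves both guarantees without the locations.
\end{theorem}

The results are easiest to read when the mean radius is fixed. Recall that Thomae's function is given by $T(p/q)=1/q$ for a fraction in lowest terms, and $T(r)=0$ for irrational $r$.

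\begin{corollary}[The threshold is twice Thomae's function]\label{cor:thomae}
Fix $r\in(0,1/2)$ and $c>0$, and let $\delta=\frac{c\log n}{n}$.
\begin{enumerate}
\item[(i)] If $c<2T(r)$, every algorithm makes $n/2-o(n)$ errors with high probability.
\item[(ii)] If $c>2T(r)$, Algorithm~\ref{alg:main} achieves almost exact recovery.
\item[(iii)] Let $c^\ast=2/3$ if $r=1/3$, and $c^\ast=1/2$ otherwise. Algorithm~\ref{alg:main} achieves exact recovery if $c>c^\ast$, and no algorithm does if $c<c^\ast$.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Mean radius $r$ & $1/3$ & $1/4$ & $2/5$ & $3/10$ & $33/100$ & irrational\\ \hline
Almost exact recovery & $2/3$ & $1/2$ & $2/5$ & $1/5$ & $1/50$ & $0$\\ \hline
Exact recovery & $2/3$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\ \hline
\end{tabular}
\caption{Critical value of $c$ when $r_s-r_d=\frac{c\log n}{n}$, with or without the locations.}
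\end{table}

At an irrational radius, the gap that is needed depends on how well $r$ is approximated by fractions. Let $\gamma(r)=\limsup_{q\to\infty}\frac1q\log\frac1{\|qr\|}$. This is zero for almost every $r$ and for every algebraic irrational.

\begin{corollary}[Irrational radii]\label{cor:irr}
Fix an irrational $r\in(0,1/2)$. If $\gamma(r)<\infty$, almost exact recovery without the locations is possible if and only if $n\delta\to\infty$. If $\gamma(r)=\infty$, there are an infinite sequence of values of $n$ and gaps with $n\delta\to\infty$ along which every algorithm makes $n/2-o(n)$ errors with high probability.
\end{corollary}

We do not treat the critical windows, or the question of beating a random guess when $n\delta$ is bounded. When $\rho<10^4\frac{\log n}{n}$, our upper bound needs the locations.

\subsection{Clustering Algorithm}

The neighborhood of a vertex is roughly an arc. If two nearby vertices $v,v'$ have the same label, the neighborhood of $v$ can stick out of that of $v'$ at only one end. Suppose it sticks out at both ends, and let $u$ and $w$ be witnesses. Then $u,v,w$ must share a label and $v'$ must have the other one. For small radii these four vertices induce a claw $K_{1,3}$, the classical obstruction to being a unit interval graph \citep{roberts}. Our algorithm finds such quadruples and propagates labels through those that overlap.

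The analysis rests on the fact that a thin annulus graph on the circle is locally two-dimensional, since steps of length close to $r_s$ and close to $r_d$ act as two different directions. Globally it resembles a discrete torus whose shortest non-contractible cycle has length of order $W/\delta$. A short torus of this kind is cut by chance. We show that the cheapest cut requires an empty set of measure about $W$, which has probability about $e^{-nW}$. This remains true if labels are propagated only through the quadruples above.

\paragraph{Earlier work.}
The closest work is \citet{gmps23}, from which we take the model and the reduction to annulus graphs. For hidden locations and radii $\frac{a\log n}{n},\frac{b\log n}{n}$, their guarantee was improved by \citet{chien} and by \citet{yusu}. The latter reach $a-b=\Theta(\sqrt b)$ for large $b$, and also use a structural test involving non-adjacent pairs. In the dense model, \citet{abd} recover the communities by a spectral method for almost every fixed pair of radii, so their gap is constant. Sharp thresholds are known for related models with observed locations, independent edges and logarithmic degree \citep{abs,gnw,akl,gj}. The obstructions with $q\ge2$ play no role in any of these regimes.

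Thomae's function has appeared for random points on a circle in a different problem. \citet{aam} map each point to the furthest point within clockwise distance $r$, and show that the expected fraction of periodic points tends to $T(r)$. Percolation with steps in a thin planar annulus was studied by \citet{bbw}. It is well known that an elongated torus needs logarithmic circumference to have a giant component, and \citet{ht} prove a general theorem of this kind. Our proof uses a standard Peierls count and the boundary connectivity argument of \citet{timar}.

Section~\ref{sec:rag} proves Theorem~\ref{thm:rag}, with the proofs of the technical lemmas in Appendix~\ref{sec:details}. Section~\ref{sec:gbm} contains the lower bound for the GBM, the algorithm and the proofs of the corollaries. All inequalities are asserted for sufficiently large $n$.

\section{Components of Random Annulus Graphs}\label{sec:rag}

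\subsection{Necessary conditions}

\begin{proof}[Proof of Theorem~\ref{thm:rag}(i)]
Let $q$ attain the minimum in \eqref{eq:W} and put $Y_v=qX_v \bmod 1$. The $Y_v$ are independent and uniform. If $uv$ is an edge, then $X_u-X_v\equiv\pm x$ with $|x-r|\le\delta/2$, so $\|Y_u-Y_v\|\le W$.

Divide the circle into $k=\lfloor n/((1-\epsilon)\log n)\rfloor$ equal half-open arcs, each of length at least $W$. A given arc contains no $Y_v$ with probability $p_0=(1-1/k)^n=n^{-1+\epsilon+o(1)}$. Bin occupancy numbers are negatively associated \citep{dr}, so $m$ given arcs are all occupied with probability at most $(1-p_0)^m$. Take $m=\lceil n^{1-2\epsilon/3}\rceil$. Since $k(1-p_0)^m=o(1)$, with high probability any $m$ consecutive arcs include an empty one.

No edge joins two different maximal runs of occupied arcs, so each component is mapped into $m$ consecutive arcs. The number of points in $m$ given arcs is binomial with mean $O(n^{1-2\epsilon/3}\log n)$. By the Chernoff bound, with high probability it is at most $n^{1-\epsilon/2}$ for all $k$ choices of consecutive arcs.
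\end{proof}

The next lemma is the second moment calculation of \citet{gmps23}, adapted to arbitrary radii. Together with part (i), it proves the disconnectedness statement in part (iii).

\begin{lemma}\label{lem:iso}
If $2n\delta\le(1-\epsilon)\log n$, then with high probability $\RAG(n,[r_d,r_s])$ has $(1+o(1))ne^{-2n\delta}$ isolated vertices.
\end{lemma}

\begin{proof}
The set $S=\{x:r_d\le\|x\|\le r_s\}$ has measure $2\delta$, and $S-S$ is covered by three arcs of length $2\delta$. A vertex is isolated with probability $p_1=(1-2\delta)^{n-1}=(1+o(1))e^{-2n\delta}$. If $X_u-X_v\notin S-S$, then $X_u+S$ and $X_v+S$ are disjoint. So two given vertices are both isolated with probability at most
\[
(1-4\delta)^{n-2}+6\delta(1-2\delta)^{n-2}=(1+o(1))(p_1^2+6\delta p_1)=(1+o(1))p_1^2,
\]
where we used $\delta/p_1=O(n^{-\epsilon}\log n)$. As $np_1\to\infty$, Chebyshev's inequality completes the proof.
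\end{proof}

\subsection{Sufficient conditions}\label{sec:suff}

In this subsection and in Appendix~\ref{sec:details} we assume
\begin{equation}\label{eq:hyp}
nW\ge(1+\epsilon)\log n,\qquad n\delta\to\infty,\qquad n\delta\le4\log n .
\end{equation}
The last assumption costs nothing. If it fails, replace $[r_d,r_s]$ by a subinterval of length $\frac{4\log n}{n}$, whose width is at least $\frac{2\log n}{n}$ by \eqref{eq:W}. We also give each vertex a sign, independently of the locations, so that each sign is used at least $\lfloor n/2\rfloor$ times. In the GBM the signs will be the labels.

\paragraph{Discretization.} Put
\[
L=\lceil32/\epsilon\rceil,\quad N=\lceil L/\delta\rceil,\quad \alpha=\lfloor Nr_s\rfloor-1,\quad\beta=\lceil Nr_d\rceil+1,\quad D=\alpha-\beta,
\]
and let $h$ be the least even integer that is at least $(1+\frac\epsilon2)\frac{N\log n}{n}$. By \eqref{eq:hyp},
\[
\frac{N\log n}{n}\ge\frac L4,\qquad N=o(n),\qquad h=o(\log n),\qquad 1\le N\delta-4\le D\le L .
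\]
The width enters the proof only through the following lemma.

\begin{lemma}[One of the two steps does not return]\label{lem:step}
There is $g\in\{\alpha,\beta\}$ such that $|ig-pN|>h$ for all integers $p$ and $1\le i\le n^{1/4}$. Moreover, if $2n\delta\ge(1+\epsilon)\log n$, then $h\le2D$.
\end{lemma}

Fix such a $g$. For $x\in\Z_N$, the \emph{cell} $x$ is the arc $[x/N,(x+1)/N)$. The \emph{slot} $(x,\tau)$ contains the vertices of sign $\tau$ in cell $x$, and it is \emph{empty} if there are none. For an \emph{index} $i\in\Z$, an \emph{offset} $t\in\Z$ and $\tau\in\{+,-\}$, define the slot
\[
[i,t,\tau]=\begin{cases}(i\alpha+t,\ \tau)&\text{if }g=\alpha,\\ (i\beta-t,\ (-1)^i\tau)&\text{if }g=\beta.\end{cases}
\]
Each slot has many such names. However, Lemma~\ref{lem:step} gives:
\begin{equation}\label{eq:distinct}
\text{distinct triples with $|i-i'|\le n^{1/4}$ and $|t-t'|\le h$ name distinct slots.}
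\end{equation}

\begin{definition}[Quartet]
A \emph{quartet centered at index $i$} consists of one vertex from each of the slots
\[
[i-1,t_1,\tau],\quad[i,t_2,\tau],\quad[i+1,t_3,\tau],\quad[i,t_4,-\tau],
\]
where $t_1\ge t_2\ge t_3$ and $t_1-D\le t_4\le t_3+D$. Let $\cH$ be the hypergraph on $V$ whose edges are the quartets.
\end{definition}

\begin{observation}\label{obs:quartet}
The vertices of a quartet can be named $u,v,w,v'$ so that $u,v,w$ have one sign, $v'$ has the other, and modulo $1$
\[
X_v-X_u,\ X_w-X_v\in(r_d-\delta,\,r_s),\qquad X_{v'}-X_u,\ X_w-X_{v'}\in(r_d,\,r_s+\delta).
\]
At least three of these four differences lie in $(r_d,r_s)$.
\end{observation}

\begin{proof}
Let $u$ and $w$ be the vertices with indices $i-1$ and $i+1$. They have the same sign. Let $v$ be the vertex with index $i$ that shares this sign, and let $v'$ be the other. The integers
\[
e_1=t_1-t_2,\quad e_2=t_2-t_3,\quad e_3=t_4-t_1+D,\quad e_4=t_3-t_4+D
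\]
are nonnegative and sum to $2D$. In the order of the statement, the differences between the cells are $\alpha-e_1,\alpha-e_2,\beta+e_3,\beta+e_4$ if $g=\alpha$, and $\alpha-e_3,\alpha-e_4,\beta+e_1,\beta+e_2$ if $g=\beta$. If two cells differ by $m$, points in them differ by a number in $(\frac{m-1}N,\frac{m+1}N)$. Now use $\alpha+1\le Nr_s$, $\beta-1\ge Nr_d$, $D\le N\delta$, and the fact that at most one of $e_1,\dots,e_4$ exceeds $D$.
\end{proof}

A $4$-cycle stays connected when one edge is removed, so every quartet lies in one component of $\RAG(n,[r_d,r_s])$. The remaining parts of Theorem~\ref{thm:rag} therefore follow from the next result.

\begin{proposition}\label{prop:main}
Under \eqref{eq:hyp}, with high probability $\cH$ has a component with $n-o(n)$ vertices. If also $2n\delta\ge(1+\epsilon)\log n$, then with high probability $\cH$ is connected.
\end{proposition}

\paragraph{Unrolling the circle into a plane.}
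We call the points of $\Z^2$ \emph{sites}, and call $\Z\times\{j\}$ \emph{row} $j$. Distances between sites are measured in the $\ell_\infty$ norm, and sites at distance $1$ are adjacent. The \emph{box} of the site $(i,j)$ is the set of slots
\[
\{[i',t,\tau]:\ |i'-i|\le2,\ |t-jD|\le3D,\ \tau=\pm\}.
\]
It has at most $\kappa=10(6L+1)$ elements. A site is \emph{good} if its box has no empty slot, and \emph{bad} otherwise.

All vertices in the box of a good site $z$ lie in one component $C(z)$ of $\cH$: the quartets with $t_1=t_2=t_3$ and $|t_4-t_1|\le1$ suffice to connect them. Boxes of adjacent sites overlap, so adjacent good sites have the same $C(z)$.

A \emph{cluster} is a connected component of the set of bad sites, and may be infinite. For a cluster $K$, let $Z(K)$ be the set of empty slots in the boxes of its sites. A site is \emph{safe} if its distance from every cluster $K$ exceeds $\kappa|Z(K)|+1$. In particular, safe sites are good.

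\begin{lemma}[Clusters have few empty slots]\label{lem:peierls}
The event $\cE$ that $|Z(K)|<2h$ for every cluster $K$ holds with high probability. Each site is safe with probability $1-o(1)$, uniformly over the sites.
\end{lemma}

The other four lemmas are deterministic. In them $K$ denotes an arbitrary cluster. A \emph{region} of $K$ is a connected component of $\Z^2\setminus K$, and a region is \emph{tall} if it meets every row.

\begin{lemma}[Clusters are thin]\label{lem:thin}
Assume $\cE$. The first coordinates of the sites of $K$ in any $h$ consecutive rows lie in an interval of length $\log^2n$. Moreover, $K$ has a tall region, and every region of $K$ that contains a safe site is tall.
\end{lemma}

\begin{lemma}[Boundaries]\label{lem:boundary}
Let $Q$ be a region of $K$. The sites $z\in Q$ adjacent to $K$ are good and all have the same $C(z)$. We denote this component by $C(Q)$.
\end{lemma}

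\begin{lemma}[Crossing a cluster]\label{lem:cross}
Assume $\cE$. All tall regions $Q$ of $K$ have the same $C(Q)$. If $h\le2D$, then all regions of $K$ do.
\end{lemma}

\begin{lemma}[Attaching every vertex]\label{lem:attach}
Assume $\cE$ and $h\le2D$. Then every vertex belongs to $C(z)$ for some good site $z$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Assume $\cE$, and let $z,z'$ be safe sites. Choose a walk from $z$ to $z'$ with as few maximal runs of bad sites as possible. No two runs lie in the same cluster, since otherwise we could join them inside that cluster and reduce the number of runs.

Consider a run, lying in the cluster $K$. The parts of the walk before and after it avoid $K$. So the sites just before and just after the run lie in the regions of $K$ containing $z$ and $z'$. These regions are tall by Lemma~\ref{lem:thin}. By Lemmas~\ref{lem:boundary} and~\ref{lem:cross}, the two sites have the same $C(\cdot)$. Hence $C(\cdot)$ is constant on the good sites of the walk, and $C(z)=C(z')$.

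For each cell $x$, fix a site $z_x$ whose box contains both slots of $x$, and let $n_x$ be the number of vertices in $x$. Since $N\le n$, we have $\E n_x^2\le2(n/N)^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:peierls},
\[
\E\sum_{x}n_x\mathbf 1\{z_x\text{ is not safe}\}\le N\cdot\frac{\sqrt2\,n}{N}\cdot o(1)=o(n).
\]
On $\cE$, all vertices not counted in this sum lie in one component of $\cH$. Markov's inequality gives the first claim.

If $2n\delta\ge(1+\epsilon)\log n$, then $h\le2D$. By the second part of Lemma~\ref{lem:cross}, the walk argument now applies to any two good sites. Lemma~\ref{lem:attach} then shows that $\cH$ is connected.
\end{proof}

\section{The Geometric Block Model}\label{sec:gbm}

\subsection{Consequences of the results on annulus graphs}

Let $A$ be the graph $\RAG(n,[r_d,r_s])$ built on the locations $X$ of the GBM. Almost surely no distance equals $r_d$. Given $X$, observing $G$ is then equivalent to observing $\sigma_u\sigma_v$ for every edge $uv$ of $A$. A graph search recovers the labels in each component of $A$ up to a common sign. So the part of Theorem~\ref{thm:upper} with known locations follows from Theorem~\ref{thm:rag}.

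\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $X$, and let $\Pr'$ be the law under which the labels are independent uniform signs. The true law is $\Pr'$ conditioned on $\sum_v\sigma_v=0$, an event of probability at least $1/(n+1)$. So it suffices to show that the exceptional events have $\Pr'$-probability $o(1/n)$.

Under $\Pr'$, condition on $G$ and on the output $\hat\sigma$. The labels in each component $B$ of $A$ are then determined up to a sign, and these signs are independent and uniform. If $U$ is a union of components, Hoeffding's inequality gives
\[
{\Pr}'\Big(\Big|\sum_{v\in U}\sigma_v\hat\sigma_v\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_{B\subseteq U}|B|^2}\Big).
\]

For (i), take $U=V$ and $y=n^{1-\epsilon/8}$. By Theorem~\ref{thm:rag}(i) we may assume $\sum_B|B|^2\le n^{2-\epsilon/2}$. The bound is then at most $2\exp(-n^{\epsilon/4}/2)$.

For (ii), let $U$ be the set of isolated vertices of $A$ and take $y=|U|/2$. By Lemma~\ref{lem:iso} we may assume $|U|\ge\frac45ne^{-2n\delta}\ge\frac45n^\epsilon$. The bound is $2e^{-|U|/8}$. Outside the exceptional event, $\hat\sigma$ differs from each of $\sigma$ and $-\sigma$ on at least $|U|/4$ vertices.
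\end{proof}

\subsection{A recovery algorithm without locations}

Let $\Delta(u,v)$ be the number of vertices other than $u$ and $v$ that are adjacent to exactly one of them. Algorithm~\ref{alg:main} first disposes of large gaps, for which $\Delta$ alone separates the communities. In the main case it uses $\Delta$ only to decide whether two vertices are near or far on the scale $\rho$. It runs in time $O(n^4)$.

\begin{algorithm}[ht]
\caption{Community recovery in $\GBM$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $G$, $r_s$, $r_d$
\IF{$n\delta>100\log n$}
\STATE record the relation $\sigma_u=\sigma_v$ for every pair with $\Delta(u,v)\le n\delta$
\RETURN $+1$ on one connected component of the recorded relations, and $-1$ elsewhere
\ENDIF
\FOR{all distinct $u,v,w,v'$ with $\Delta(v,v')\le n\rho/2$ and $\Delta(u,w)\ge2n\rho$}
\IF{both $u$ and $w$ are adjacent to $v$, and neither is adjacent to $v'$}
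\STATE record the relation $\sigma_u=\sigma_v=\sigma_w=-\sigma_{v'}$
\ENDIF
\ENDFOR
\STATE propagate labels from one vertex through the largest component of the recorded relations
\RETURN these labels, and $+1$ on all other vertices
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:main}}

We condition on $\sigma$ throughout.

\begin{lemma}\label{lem:large}
If $n\delta>100\log n$, Algorithm~\ref{alg:main} achieves exact recovery.
\end{lemma}

\begin{proof}
Given $X_u$ and $X_v$, the count $\Delta(u,v)$ is a sum of $n-2$ independent indicators. Each indicates that a vertex lies in the symmetric difference of two arcs. If $\sigma_u\ne\sigma_v$, the arcs have lengths $2r_s$ and $2r_d$, so each indicator has mean at least $2\delta$. If $\sigma_u=\sigma_v$ and $d(u,v)\le\delta/4$, each has mean at most $\delta/2$. In both cases the Chernoff bound shows that $\Delta(u,v)$ falls on the wrong side of $n\delta$ with probability at most $e^{-n\delta/6}=o(n^{-2})$.

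So with high probability all recorded relations are true, and they include every pair with equal labels at distance at most $\delta/4$. These pairs connect each community except with probability $n(1-\delta/4)^{n/2-1}=o(1)$.
\end{proof}

For the rest of the analysis assume $n\delta\le100\log n$ and $n\rho\ge10^4\log n$. In particular $\delta\le\rho/100$.

\begin{lemma}\label{lem:conc}
With high probability, all pairs $u\ne v$ satisfy
\begin{equation}\label{eq:conc}
\Big|\frac{\Delta(u,v)}{n}-2\min\{d(u,v),2\rho\}\Big|\le\frac{\rho}{10}.
\end{equation}
\end{lemma}

\begin{proof}
Two arcs of length $2r$ with centers at distance $x$ have a symmetric difference of measure $2\min\{x,2r,1-2r\}=2\min\{x,2\rho\}$. Changing each radius by $\delta/2$ changes this measure by at most $2\delta$. Hence, given $X_u$ and $X_v$, the mean of $\Delta(u,v)/n$ is within $2\delta+2/n\le\rho/20$ of $2\min\{d(u,v),2\rho\}$. The variance of $\Delta(u,v)$ is at most $5n\rho$. By Bernstein's inequality, a deviation of $n\rho/20$ has probability at most $2e^{-n\rho/4100}=o(n^{-2})$.
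\end{proof}

\begin{lemma}\label{lem:sound}
If \eqref{eq:conc} holds for all pairs, every recorded relation is true.
\end{lemma}

\begin{proof}
Suppose $u,v,w,v'$ pass the test. By \eqref{eq:conc}, $d(v,v')\le0.3\rho$ and $d(u,w)\ge0.95\rho$. Rotate the circle so that $X_v=0$, and represent locations in $(-1/2,1/2]$. As $u$ and $w$ are adjacent to $v$ but not to $v'$, both $|X_u|$ and $|X_w|$ lie in $(r_d-0.3\rho,\,r_s]$. This interval is shorter than $0.95\rho$, so $X_u$ and $X_w$ lie on opposite sides of $0$, say $X_u<0<X_w$. Since $r_d-0.3\rho>0.3\rho$, we also have $X_u<X_{v'}<X_w$. Therefore
\[
d(u,v')+d(v',w)\le X_w-X_u=d(u,v)+d(v,w).
\]
By \eqref{eq:gbm}, the left side exceeds $2r+\frac\delta2\sigma_{v'}(\sigma_u+\sigma_w)$ and the right side is at most $2r+\frac\delta2\sigma_v(\sigma_u+\sigma_w)$. Thus $(\sigma_v-\sigma_{v'})(\sigma_u+\sigma_w)>0$, which is the recorded relation.
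\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} without locations]
By Lemmas~\ref{lem:large} and~\ref{lem:conc}, we may assume $n\delta\le100\log n$ and \eqref{eq:conc}. Form $\cH$ as in Section~\ref{sec:suff}, with the labels as signs and with a subinterval of $[r_d,r_s]$ if necessary. The conclusion of Observation~\ref{obs:quartet} for a subinterval implies the same conclusion for $[r_d,r_s]$.

Let $u,v,w,v'$ be a quartet, named as in that observation. The four differences listed there are within $3\delta/2$ of $r$. So they lie in $(0,1/2)$ and equal the corresponding distances. It follows that $u$ and $w$ are adjacent to $v$ and not to $v'$. Moreover, $d(v,v')\le3\delta$ and $d(u,w)\ge\|2r\|-3\delta=2\rho-3\delta$. By \eqref{eq:conc}, the quartet passes the test.

Thus every edge of $\cH$ is recorded, and by Lemma~\ref{lem:sound} nothing false is recorded. Both guarantees now follow from Proposition~\ref{prop:main}.
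\end{proof}

\subsection{Fixed mean radius}

When $r\in(0,1/2)$ is fixed, so is $\rho>0$, and Theorem~\ref{thm:upper} applies without locations.

\begin{proof}[Proof of Corollary~\ref{cor:thomae}]
Multiplied by $n/\log n$, the $q$th term of \eqref{eq:W} is $\frac{n\|qr\|}{\log n}+\frac{qc}{2}$. This is always at least $qc/2$, with equality if $qr\in\Z$. For each fixed $q$ with $qr\notin\Z$ it tends to infinity. So $nW/\log n$ tends to $c/(2T(r))$ if $r$ is rational, and to infinity otherwise. Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}. The critical value for exact recovery is $\max\{1/2,2T(r)\}$, and $1/3$ is the only $r\in(0,1/2)$ with $2T(r)>1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:irr}]
Suppose $\gamma(r)<\infty$, so that $\|qr\|\ge e^{-Mq}$ for some constant $M$ and all $q\ge 1$. Let $n\delta\to\infty$. If $q\delta/2<\frac{2\log n}{n}$, then $q=o(\log n)$ and so $\|qr\|\ge n^{-o(1)}$. Hence $nW\ge2\log n$, and Theorem~\ref{thm:upper} applies. If instead $n\delta$ is bounded along a subsequence, Theorem~\ref{thm:lower}(ii) gives $\Omega(n)$ errors along it.

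Suppose $\gamma(r)=\infty$, and take a sequence of $q$ along which $\frac1q\log\frac1{\|qr\|}\to\infty$. Let $n$ be the largest even integer not exceeding $1/\|qr\|$, and let $\delta=\frac{\log n}{qn}$. Then $n\delta\to\infty$ and $nW\le1+\frac12\log n$, so Theorem~\ref{thm:lower}(i) applies.
\end{proof}

\appendix

\section{Components of Random Annulus Graphs: Details}\label{sec:details}

\subsection{Proof of Lemma~\ref{lem:step}}

Since $\frac{N\log n}{n}\ge\frac L4$ and $L\ge32/\epsilon$,
\begin{equation}\label{eq:h}
h<\Big(1+\frac\epsilon2\Big)\frac{N\log n}{n}+2\le\Big(1+\frac{3\epsilon}4\Big)\frac{N\log n}{n}\le\Big(1-\frac4L\Big)(1+\epsilon)\frac{N\log n}{n}.
\end{equation}
As $2D\ge2N\delta-8\ge(1-4/L)\,2N\delta$, the second claim follows.

For integers $p$ and $q\ge1$, let $W_{p,q}=\max\{|qr_s-p|,|qr_d-p|\}$. We have $W_{p,q}\ge q\delta/2$, so $2q\le4NW_{p,q}/L$. Also $\alpha$ and $\beta$ are within $2$ of $Nr_s$ and $Nr_d$. By \eqref{eq:hyp} and \eqref{eq:h},
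\begin{equation}\label{eq:both}
\max\{|q\alpha-pN|,\,|q\beta-pN|\}\ge NW_{p,q}-2q\ge\Big(1-\frac4L\Big)NW>h .
\end{equation}
Suppose the first claim fails for both choices of $g$. Then $|i\alpha-pN|\le h$ and $|i'\beta-p'N|\le h$ for some $p,p'$ and some $1\le i,i'\le n^{1/4}$. Hence
\[
\Big|\frac pi-\frac{p'}{i'}\Big|\le\frac{2h+D}{N}<n^{-1/2}\le\frac1{ii'},
\]
and the two fractions are equal. Write them as $p_0/q_0$ in lowest terms. Dividing the two inequalities by the positive integers $i/q_0$ and $i'/q_0$ gives $|q_0\alpha-p_0N|\le h$ and $|q_0\beta-p_0N|\le h$. This contradicts \eqref{eq:both}.\qed

\subsection{Proof of Lemma~\ref{lem:peierls}}

Call two slots \emph{linked} if their cells differ by $ig+t$ modulo $N$ for some $|i|\le5$ and $|t|\le7D$. This defines a graph on the $2N$ slots with maximum degree at most the constant $\Gamma=22(14L+1)$. Slots in the boxes of equal or adjacent sites are linked, and the box of each bad site contains an empty slot. So $Z(K)$ is connected in this graph for every cluster $K$.

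At most $\Gamma^{2m}$ connected sets of $m$ slots contain a given slot, since each is traced by a walk around a spanning tree. Any $m$ given slots are all empty with probability at most $e^{-\mu m}$, where $\mu=\lfloor n/2\rfloor/N\to\infty$.

If $\cE$ fails, some connected set of exactly $2h$ slots is empty. We have $2h\mu\ge(1+\frac\epsilon2)(1-\frac1n)\log n$ and $h=o(\log n)$. Hence $\cE$ fails with probability at most
\[
2N\,\Gamma^{4h}e^{-2h\mu}\le n^{-\epsilon/2+o(1)}.
\]

If a site $z$ is not safe, then for some $m\ge1$ a connected set of $m$ empty slots meets the box of a site within distance $\kappa m+1$ of $z$. Because $\mu\to\infty$, this has probability at most
\[
\sum_{m\ge1}\kappa(2\kappa m+3)^2\,\Gamma^{2m}e^{-\mu m}=o(1).
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:thin}}

Let $\varphi(i,j)\in\Z_N$ be the cell of the slot $[i,jD,+]$. The map $\varphi:\Z^2\to\Z_N$ is a homomorphism. Its image contains the multiples of $D$, so its kernel $\Lambda$ has index at least $N/L$. The box of $z$ consists of both slots of each cell $\varphi(z)+ig+t$ with $|i|\le2$ and $|t|\le3D$. This has two consequences. First, the set of bad sites is invariant under translation by $\Lambda$. Second, a given slot lies in the box of $z$ for at most $\kappa$ values of $\varphi(z)$, so
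\[
s:=|\varphi(K)|\le\kappa|Z(K)|<2\kappa h=o(\log n).
\]

We claim that $K$ lies within distance $s$ of a line. Let $K_0$ be a maximal connected subset of $K$ on which $\varphi$ is injective. It has at most $s$ sites, so its diameter is at most $s-1$. Let $\Lambda_0$ be the group generated by the vectors of $\Lambda$ of norm at most $s$. By maximality, a bad site adjacent to $K_0$ has the same image under $\varphi$ as some site of $K_0$, and therefore lies in $K_0+\Lambda_0$. By translation invariance, every bad site adjacent to $K_0+\Lambda_0$ also lies in $K_0+\Lambda_0$. Since $K$ is connected, $K\subseteq K_0+\Lambda_0$.

Two linearly independent vectors of norm at most $s$ generate a subgroup of $\Z^2$ of index at most $2s^2<N/L$, so they cannot both lie in $\Lambda$. Thus either $\Lambda_0=\{0\}$, or $\Lambda_0\subseteq\R\lambda$ for some nonzero $\lambda=(\lambda_1,\lambda_2)\in\Lambda$ of norm at most $s$. In the second case $\lambda_2\neq0$, because $\lambda_1g\equiv0\pmod N$ would contradict Lemma~\ref{lem:step}. In the first case put $\lambda=(0,1)$. In both cases $|\lambda_1/\lambda_2|\le s$, and $K$ lies in the strip $S\subset\R^2$ of points within distance $s$ of the line $z_0+\R\lambda$, for any $z_0\in K_0$.

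In $h$ consecutive rows, the first coordinates of points of $S$ vary by at most $s(h+2s)+2s\le\log^2n$. This is the first assertion. The sites strictly to the left of $S$ form a connected set that avoids $K$ and meets every row, and so do those strictly to the right. So every site outside $S$ lies in a tall region.

Finally, let $z$ be safe. The sites within distance $s+1$ of $z$ avoid $K$ and lie in the region of $z$. The strip $S$ is convex and contains no $\ell_\infty$ ball of radius $s+1$, so one of the four sites $z+(\pm(s+1),\pm(s+1))$ lies outside $S$. Hence the region of $z$ is tall.\qed

\subsection{Proof of Lemma~\ref{lem:boundary}}

Let $\partial Q$ be the set of sites of $Q$ adjacent to $K$. These sites are good because $K$ is a maximal connected set of bad sites. It suffices to show that $\partial Q$ is connected, and we follow \citet{timar}.

Suppose that $P$ is a connected component of $\partial Q$ with $P\ne\partial Q$, and let $F$ be the set of edges between $P$ and $K$. If a triangle of mutually adjacent sites contains an edge of $F$, its third site lies in $K$ or in $P$, so it contains exactly two edges of $F$. With our adjacency, every closed walk in $\Z^2$ is a sum of triangles modulo $2$. So every closed walk uses edges of $F$ an even number of times.

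However, we can start in $P$, move inside $Q$ to $\partial Q\setminus P$, step into $K$, move inside $K$, and step back to the starting site. This closed walk uses exactly one edge of $F$, a contradiction.\qed

\subsection{Proofs of Lemmas~\ref{lem:cross} and~\ref{lem:attach}}

A \emph{segment} of $K$ is a maximal set of the form $\{i_1,\dots,i_2\}\times\{j\}\subseteq K$. By Lemma~\ref{lem:thin}, each row contains finitely many segments, and $i_2-i_1\le\log^2n$. The sites $(i_1-1,j)$ and $(i_2+1,j)$ are good.

Given a segment, the \emph{rail} $(t,\tau)$ is the sequence of slots $[i,t,\tau]$ with $i_1-2\le i\le i_2+2$. It is \emph{full} if none of them is empty. If $|t-jD|\le3D$, every slot of the rail lies in the box of a site of the segment, so its empty slots belong to $Z(K)$.

\begin{observation}\label{obs:rail}
Let the rail $(t,\tau)$ be full. Suppose that for all but at most one $i\in[i_1-1,i_2+1]$, some slot $[i,t',-\tau]$ with $|t'-t|\le D$ is nonempty. Then the vertices in the slots $[i,t,\tau]$ with $i_1-1\le i\le i_2+1$ lie in one component of $\cH$.
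\end{observation}

\begin{proof}
Take vertices in two consecutive slots in this range. One of the two indices is not the exceptional one. Some quartet centered at that index, with $t_1=t_2=t_3=t$, contains both vertices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $J=\{0,\dots,h-1\}$, and assign to $t\in J$ the row $j(t)=\lfloor t/D\rfloor$. By Lemma~\ref{lem:thin}, one interval $I$ of length $\log^2n+4$ contains $[i_1-2,i_2+2]$ for all segments of $K$ in these rows. By \eqref{eq:distinct}, the slots $[i,t,\tau]$ with $i\in I$, $t\in J$ and $\tau=\pm$ are all distinct. Since $|Z(K)|<2h$, there is $t\in J$ for which at most one of the slots $[i,t,\pm]$, $i\in I$, belongs to $Z(K)$.

Put $j=j(t)$, and consider any segment of $K$ in row $j$. The rails $(t,+)$ and $(t,-)$ together have at most one empty slot, so one of them satisfies the hypotheses of Observation~\ref{obs:rail}. Its slots with indices $i_1-1$ and $i_2+1$ lie in the boxes of $(i_1-1,j)$ and $(i_2+1,j)$. Hence $C(i_1-1,j)=C(i_2+1,j)$. Moving along row $j$ and using Lemma~\ref{lem:boundary}, we find that all regions meeting this row have the same $C(Q)$. These include all tall regions.

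If $h\le2D$, let $j_0$ be any row. Repeat the argument with $J=\{j_0D,\dots,j_0D+h-1\}$ and $j(t)=j_0$ for all $t$, which is allowed since $|t-j_0D|\le2D$. It shows that all regions meeting row $j_0$ have the same $C(Q)$. One of them is tall by Lemma~\ref{lem:thin}, and every region meets some row. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attach}]
Let $u$ be a vertex. Write its slot as $[0,t_0,\tau_0]$ and put $j=\lfloor t_0/D\rfloor$. If $(0,j)$ is good, then $u\in C(0,j)$. Otherwise $(0,j)$ lies in a segment $\{i_1,\dots,i_2\}\times\{j\}$ of a cluster $K$. Let $C=C(i_2+1,j)$ and suppose that $u\notin C$. We will find more than $2h$ slots in $Z(K)$, contradicting $\cE$.

Measure offsets from $t_0$ and signs relative to $\tau_0$, so that $u\in[0,0,+]$. Put $k=h/2\le D$. Every slot used below has index in $[i_1-2,i_2+2]$ and offset in $[-2k,2k]$, so it belongs to $Z(K)$ if it is empty.

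\emph{Full rails lead to $C$.} Let $(t,\tau)$ be a full rail with $|t|\le k$. There is at most one index $i$ for which all $h$ slots $[i,t',-\tau]$ with $t-k<t'\le t+k$ are empty, since two such indices would give $2h$ distinct slots of $Z(K)$ by \eqref{eq:distinct}. By Observation~\ref{obs:rail}, the vertices of the rail with indices $-1,0,1$ lie in $C$.

If a rail $(t,-)$ with $|t|\le k$ were full, three such vertices would form a quartet with $u$. So no such rail is full. On the other hand, the $2h$ rails $(t,\pm)$ with $-k<t\le k$ are disjoint by \eqref{eq:distinct}, so one of them is full. Choose a full rail $(t,+)$ for which $e=|t|\le k$ is as small as possible. We assume $t=-e$. The case $t=e$ is obtained by negating all indices and offsets, which preserves the definition of a quartet.

\emph{Counting empty slots.} No quartet contains both $u$ and a vertex of $[1,-e,+]$. Let $m$ be the least $y\in[0,2k-e]$ for which $[-1,y,+]$ is nonempty, and let $m=2k-e+1$ if there is none. We list five families of empty slots.
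\begin{enumerate}
\item[(a)] The slots $[1,x,-]$ with $-k\le x\le k-e$. A vertex in one of them would complete a quartet through $u$, centered at $1$, with $(t_1,t_2,t_3,t_4)=(0,-e,-e,x)$.
\item[(b)] The slots $[-1,y,+]$ with $0\le y<m$, by the choice of $m$.
\item[(c)] The slots $[0,x,-]$ with $m-k\le x\le k-e$. A vertex in one of them would complete a quartet through $u$, centered at $0$, with $(t_1,t_2,t_3,t_4)=(m,0,-e,x)$. This family has no members if $m=2k-e+1$.
\item[(d)] One slot on each rail $(x,-)$ with $k-e<x\le k$, since these rails are not full.
\item[(e)] One slot on each rail $(x,+)$ with $-e<x<0$, by the minimality of $e$.
\end{enumerate}
The triples listed are distinct, and their number is at least
\[
(2k-e+1)+m+(2k-e-m+1)+e+(e-1)=2h+1 .
\]

It remains to check that they name distinct slots. All offsets outside (b) lie in $[-k,k]$, so any two of them differ by at most $h$. An offset $y$ in (b) satisfies $0\le y\le2k-e$ and $y<m$, so it is within $h$ of every offset in (b), (c), (d) and (e). Thus \eqref{eq:distinct} covers all pairs except a slot from (a) together with a slot from (b). These have the forms $[1,x,-]$ and $[-1,y,+]$, and so have opposite signs for either choice of $g$. Therefore $|Z(K)|>2h$, which is the required contradiction.
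\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2016)]{abh}
E.~Abbe, A.~S. Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory}, 62(1), 2016.

\bibitem[Abbe et~al.(2021)]{abs}
E.~Abbe, F.~Baccelli, and A.~Sankararaman. Community detection on Euclidean random graphs. \emph{Information and Inference}, 10(1):109--160, 2021.

\bibitem[Adamaszek et~al.(2017)]{aam}
M.~Adamaszek, H.~Adams, and F.~Motta. Random cyclic dynamical systems. \emph{Advances in Applied Mathematics}, 83, 2017. arXiv:1511.07832.

\bibitem[Avrachenkov et~al.(2021)]{abd}
K.~Avrachenkov, A.~Bobu, and M.~Dreveton. Higher-order spectral clustering for geometric graphs. \emph{Journal of Fourier Analysis and Applications}, 27:22, 2021.

\bibitem[Avrachenkov et~al.(2024)]{akl}
K.~Avrachenkov, B.~R.~V. Kumar, and L.~Leskel\"a. Community detection on block models with geometric kernels. arXiv:2403.02802, 2024.

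\bibitem[Balister et~al.(2004)]{bbw}
P.~Balister, B.~Bollob\'as, and M.~Walters. Continuum percolation with steps in an annulus. \emph{Annals of Applied Probability}, 14(4), 2004.

\bibitem[Chien et~al.(2020)]{chien}
E.~Chien, A.~M. Tulino, and J.~Llorca. Active learning in the geometric block model. In \emph{AAAI}, pages 3641--3648, 2020.

\bibitem[Dubhashi and Ranjan(1998)]{dr}
D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms}, 13(2), 1998.

\bibitem[Galhotra et~al.(2018)]{gmps18}
S.~Galhotra, A.~Mazumdar, S.~Pal, and B.~Saha. The geometric block model. In \emph{AAAI}, 2018.

\bibitem[Galhotra et~al.(2023)]{gmps23}
S.~Galhotra, A.~Mazumdar, S.~Pal, and B.~Saha. Community recovery in the geometric block model. \emph{Journal of Machine Learning Research}, 24(338):1--53, 2023. arXiv:2206.11303.

\bibitem[Gaudio and Jin(2026)]{gj}
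J.~Gaudio and A.~Jin. Exact recovery in the geometric hidden community model. arXiv:2601.17591, 2026.

\bibitem[Gaudio et~al.(2024)]{gnw}
J.~Gaudio, X.~Niu, and E.~Wei. Exact community recovery in the geometric SBM. In \emph{SODA}, pages 2158--2184, 2024.

\bibitem[Hutchcroft and Tointon(2021)]{ht}
T.~Hutchcroft and M.~Tointon. Non-triviality of the phase transition for percolation on finite transitive graphs. arXiv:2104.05607, 2021.

\bibitem[Mossel et~al.(2015)]{mns}
E.~Mossel, J.~Neeman, and A.~Sly. Consistency thresholds for the planted bisection model. In \emph{STOC}, 2015.

\bibitem[Roberts(1969)]{roberts}
F.~S. Roberts. Indifference graphs. In \emph{Proof Techniques in Graph Theory}. Academic Press, 1969.

\bibitem[Tim\'ar(2013)]{timar}
\'A.~Tim\'ar. Boundary-connectivity via graph theory. \emph{Proceedings of the American Mathematical Society}, 141(2), 2013.

\bibitem[Yu and Su(2026)]{yusu}
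F.~Yu and Y.~Su. Exact recovery in the geometric block model via graph repair. arXiv:2612.38401, 2026.

\end{thebibliography}

\end{document}
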